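# Relaxed Extragradient Methods with Large Steps for Systems of Variational Inequalities in $q$-Uniformly Smooth Banach Spaces, with Exact Thresholds in $L^p$, $p\ge2$

Claude

*Autonomous unpublished manuscript*

We study common solutions of a cyclic system of variational inequalities with inverse-strongly accretive mappings and a fixed point problem for a nonexpansive mapping. The constraint set is a sunny nonexpansive retract of a strictly convex, $q$-uniformly smooth Banach space. We replace the usual bounds on the individual steps by a condition on one explicit number $\Delta$, which is $+\infty$ in the usual range. If a common solution exists and the weights are suitably chosen, the iteration of Wang and Yang converges strongly for $\Delta\ge1$, and a variant with the same cost per step converges strongly for $\Delta\ge0$. In $L^p[0,1]$, $2\le p<\infty$, both thresholds are exact. For $\Delta<1$ the original iteration can stall at a nonsolution when the nonexpansive mapping has enough weight. For $\Delta<0$ no deterministic method based on operator evaluations converges to a solution, even weakly, for all solvable data.

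## 1. Introduction

The variational inequality of Stampacchia [1] asks for a point $x^*$ of a closed convex set $C$ in a Hilbert space such that

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Ceng, Wang and Yao [2] coupled two inequalities of this kind. In a smooth Banach space $E$ with normalized duality mapping $j$, their system reads [3, 4]

$$\langle\lambda Ay^*+x^*-y^*,j(x-x^*)\rangle\ge0,\qquad\langle\mu Bx^*+y^*-x^*,j(x-y^*)\rangle\ge0,\qquad\forall x\in C.\tag{1.2}$$

Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly accretive, let $S:C\to C$ be nonexpansive, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. To find a solution with $Sx^*=x^*$, assuming that one exists, Wang and Yang [5] used the iteration

$$y_n=Q_C(x_n-\mu Bx_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta_nSx_n+(1-\delta_n)Q_C(y_n-\lambda Ay_n)\big].\tag{1.3}$$

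Under standard conditions on the weights, they proved strong convergence when $E$ is uniformly convex and 2-uniformly smooth with constant $K$, and

$$a:=\lambda K^2/\alpha<1,\qquad b:=\mu K^2/\beta<1.$$

These bounds cannot be met by tuning the algorithm, because $\lambda$ and $\mu$ are part of problem (1.2).

Related theorems treat three or more operators [6, 7], strictly convex spaces [8], $q$-uniformly smooth spaces [9, 10] and, recently, countable families of constraints in Hilbert space [11]. All the Banach space results for such systems that we know of choose the steps so that each forward mapping, such as $I-\lambda A$, is nonexpansive. In Hilbert space one can go further with the composition rules for conically averaged operators of Bartz, Dao and Phan [12] and Giselsson and Moursi [13]. Those rules rest on inner product identities.

In this paper we go beyond the nonexpansive range in Banach spaces. We consider any number $m\ge2$ of operators and look for $x_0^*,\dots,x_m^*\in C$ with $x_m^*=x_0^*$ and

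$$\langle\lambda_iA_ix_{i-1}^*+x_i^*-x_{i-1}^*,\,j(x-x_i^*)\rangle\ge0,\quad\forall x\in C,\quad i=1,\dots,m.\tag{1.4}$$

For the system (1.2) in a strictly convex, 2-uniformly smooth space, our results are as follows.

1. With suitable weights, iteration (1.3) itself converges strongly whenever $a,b<2$ and $(2-a)(2-b)\ge1$.
2. With suitable weights, and after one retraction is moved, it converges strongly whenever $a+b\le2$.
3. In $L^p[0,1]$ with $2\le p<\infty$, the first region cannot be enlarged if every constant $\delta_n\equiv\delta\in(0,1)$ is to be allowed. The second cannot be enlarged by any deterministic method based on operator evaluations.

We also show that in $L^p[0,1]$ with $1<p<2$, under the notion of inverse-strong accretivity used in [5], no such method works for all solvable data, however small the steps are.

The main idea is to measure the gain or loss in each step by a power of $\|Jx-Jy\|$ rather than of $\|x-y\|$, where $J$ is the duality mapping. The loss in one long step can then be paid for by the gains in the short ones. In Hilbert space this mechanism reduces to the calculus of [12, 13].

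## 2. Preliminaries

Let $E$ be a real smooth Banach space, $1<q\le2$ and $r=q/(q-1)$. The duality mapping $J=J_q$ is determined by $\langle x,Jx\rangle=\|x\|^q$ and $\|Jx\|=\|x\|^{q-1}$, and $j=J_2$. For $x\neq0$, $Jx$ is a positive multiple of $jx$, so either mapping may be used in (1.4). We write $F(T)$ for the fixed point set of $T$.

A mapping $A:C\to E$ is *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in C$. It is *$\nu$-inverse-strongly accretive of order $q$*, where $\nu>0$, if

$$\langle Ax-Ay,J(x-y)\rangle\ge\nu\|Ax-Ay\|^q,\quad\forall x,y\in C.$$

Such a mapping is Lipschitz. Order 2 is the notion used in [5]. A retraction $Q$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $t\ge0$ for which the left side is defined.

We need the following known results.

**Lemma 2.1** (see [15]). *If $E$ is $q$-uniformly smooth, there is $c>0$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,Jx\rangle+c\|y\|^q,\quad\forall x,y\in E.\tag{2.1}$$

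*In $L^p$, $2\le p<\infty$, this holds with $q=2$ and $c=p-1$.*

In the notation of [5], $c=2K^2$ when $q=2$.

**Lemma 2.2** (see [16]). *Let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$, and let $z\in E$, $x\in C$. Then $x=Q_Cz$ if and only if $\langle z-x,J(y-x)\rangle\le0$ for all $y\in C$.*

Adding two such inequalities gives

$$\langle z-z'-(Q_Cz-Q_Cz'),\,J(Q_Cz-Q_Cz')\rangle\ge0.\tag{2.2}$$

For $T:C\to E$, put $\mathrm{VI}(T)=\{x\in C:\langle Tx,J(y-x)\rangle\ge0\ \forall y\in C\}$. Lemma 2.2 also gives

$$\mathrm{VI}(T)=F(Q_C(I-\gamma T)),\quad\forall\gamma>0.\tag{2.3}$$

**Lemma 2.3** (see [17]). *Let $C$ be a closed convex subset of a uniformly smooth space, let $V:C\to C$ be nonexpansive with $F(V)\ne\emptyset$, and let $u\in C$. There is a unique sunny nonexpansive retraction $Q_{F(V)}$ of $C$ onto $F(V)$, and the solution of $z_t=tu+(1-t)Vz_t$ converges strongly to $Q_{F(V)}u$ as $t\downarrow0$.*

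**Lemma 2.4** (see [18]). *Let $\{x_n\}$ and $\{w_n\}$ be bounded, with $x_{n+1}=b_nx_n+(1-b_n)w_n$, $b_n\in[0,1]$ and $0<\liminf b_n\le\limsup b_n<1$. If $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|w_n-x_n\|\to0$.*

**Lemma 2.5** (see [19]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\eta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\eta_n\le0$. Then $s_n\to0$.*

**Standing assumptions.** In Lemmas 2.6–2.8 and Theorems 3.1 and 3.2, $E$ is $q$-uniformly smooth and satisfies (2.1). The set $C$ is nonempty, closed and convex, and $Q_C:E\to C$ is a sunny nonexpansive retraction. For $i=1,\dots,m$, where $m\ge 2$, the mapping $A_i:C\to E$ is $\nu_i$-inverse-strongly accretive of order $q$, and $\lambda_i>0$.

For $0<\tau\le1$, define the Lipschitz mappings

$$U_i=Q_C(I-\lambda_iA_i),\quad H=(I-\lambda_mA_m)U_{m-1}\cdots U_1,\quad G=Q_CH,\quad G_\tau=Q_C\big((1-\tau)I+\tau H\big).$$

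By Lemma 2.2, the solutions of (1.4) are given by $x_0^*\in F(G)$ and $x_i^*=U_ix_{i-1}^*$. By (2.3),

$$F(G)=F(G_\tau)=\mathrm{VI}(I-H)=\mathrm{VI}(I-G).\tag{2.4}$$

Define the normalized steps $a_i=\lambda_i\big(c/(q\nu_i)\big)^{r-1}$ and the number

$$\Delta=\begin{cases}+\infty,&\text{if }a_i\le1\text{ for all }i,\\[2pt](a_k-1)^{1-q}-\sum_{i\ne k}(1-a_i)^{1-q},&\text{if }a_k>1\text{ and }a_i<1\text{ for all }i\ne k,\\[2pt]-\infty,&\text{otherwise.}\end{cases}\tag{2.5}$$

We use the convention $(+\infty)^{1-r}=0$. Finally, put

$$d(x,y)=(q-1)c^{1-r}\|Jx-Jy\|^r.$$

Part (i) of the next lemma is a standard inequality of Baillon–Haddad type (cf. [14]).

**Lemma 2.6.** *(i) For all $x,y\in E$,*

$$q\langle x-y,Jy\rangle\le\|x\|^q-\|y\|^q-d(x,y).\tag{2.6}$$

*(ii) For $x,x'\in C$, $\xi=x-x'$ and every $\zeta\in E$,*

$$q\langle\xi-\lambda_i(A_ix-A_ix')-\zeta,J\zeta\rangle\le\|\xi\|^q-\|\zeta\|^q+(a_i-1)d(\xi,\zeta).\tag{2.7}$$

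*(iii) For $\xi_0,\dots,\xi_n\in E$ and $w_1,\dots,w_n>0$,*

$$d(\xi_0,\xi_n)\le\Big(\sum_{i=1}^nw_i^{1-q}\Big)^{r-1}\sum_{i=1}^nw_i\,d(\xi_{i-1},\xi_i).\tag{2.8}$$

*Proof.* For $w\ge0$ and $\theta>0$ we have

$$\max_{t\ge0}(qwt-\theta t^q)=(q-1)\theta^{1-r}w^r.\tag{2.9}$$

(i) For every $h\in E$, convexity and (2.1) give

$$\|y\|^q+q\langle x+h-y,Jy\rangle\le\|x+h\|^q\le\|x\|^q+q\langle h,Jx\rangle+c\|h\|^q.$$

Hence

$$q\langle h,Jy-Jx\rangle-c\|h\|^q\le\|x\|^q-\|y\|^q-q\langle x-y,Jy\rangle.$$

By (2.9), the supremum of the left side over $h$ is $d(x,y)$.

(ii) Let $h=A_ix-A_ix'$. By inverse-strong accretivity and (2.9),

$$-q\langle h,J\zeta\rangle\le q\|h\|\,\|J\xi-J\zeta\|-q\nu_i\|h\|^q\le(q-1)(q\nu_i)^{1-r}\|J\xi-J\zeta\|^r.$$

Thus $-q\lambda_i\langle h,J\zeta\rangle\le a_id(\xi,\zeta)$. Now add (2.6) for the pair $\xi,\zeta$.

(iii) The function $d^{1/r}$ satisfies the triangle inequality. Apply Hölder's inequality to $\sum_i w_i^{-1/r}\big(w_id(\xi_{i-1},\xi_i)\big)^{1/r}$. $\square$

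**Lemma 2.7.**

*(i) If $\Delta\ge0$, then $I-H$ is accretive.*

*(ii) If $\Delta>0$ and $0<\tau\le(1+\Delta^{1-r})^{-1}$, then $G_\tau$ is nonexpansive.*

*(iii) If $\Delta\ge1$, then $I-G$ is accretive.*

*(iv) If $\Delta>1$ and $\ell=(\Delta-1)^{1-r}$, then $(\ell I+G)/(1+\ell)$ is nonexpansive.*

*Proof.* Fix $x,x'\in C$. Put $\xi=\xi_0=x-x'$ and $\xi_i=U_i\cdots U_1x-U_i\cdots U_1x'$ for $1\le i<m$. Let $\xi_m=\zeta\in E$ be arbitrary.

Write (2.7) for each pair $\xi_{i-1},\xi_i$. For $i<m$, its left side is nonnegative by (2.2). Summing over $i$ therefore gives

$$q\langle Hx-Hx'-\zeta,J\zeta\rangle\le\|\xi\|^q-\|\zeta\|^q+\Sigma,\qquad\Sigma:=\sum_{i=1}^m(a_i-1)d(\xi_{i-1},\xi_i).\tag{2.10}$$

We claim that

$$\Sigma\le\Delta^{1-r}d(\xi,\zeta)\ \text{ if }\Delta>0,\qquad\Sigma\le0\ \text{ if }\Delta=0\text{ and }\zeta=\xi.\tag{2.11}$$

This is clear if $\Delta=+\infty$. Otherwise let $k$ be as in (2.5), and apply (2.8) to the path $\xi_k,\dots,\xi_m,\xi_0,\dots,\xi_{k-1}$. Give the side $(\xi_{i-1},\xi_i)$ the weight $1-a_i$. Give the side $(\xi_m,\xi_0)$ the weight $\Delta^{1-r}$, or omit it in the second case. Since $(q-1)(r-1)=1$, the $(1-q)$th powers of the weights add up to $(a_k-1)^{1-q}$. So the factor in (2.8) is $(a_k-1)^{-1}$, and (2.11) follows.

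(i) Take $\zeta=\xi$ in (2.10) and (2.11).

(ii) Let $\Delta>0$, $0<\tau\le1$ and $\zeta=G_\tau x-G_\tau x'$. By (2.2), (2.6), (2.10) and (2.11),

$$\begin{aligned}0&\le(1-\tau)q\langle\xi-\zeta,J\zeta\rangle+\tau q\langle Hx-Hx'-\zeta,J\zeta\rangle\\&\le\|\xi\|^q-\|\zeta\|^q+\big(\tau(1+\Delta^{1-r})-1\big)d(\xi,\zeta).\end{aligned}$$

This proves (ii). For $\tau=1$, so that $\zeta=Gx-Gx'$, it gives

$$\|\zeta\|^q\le\|\xi\|^q+\Delta^{1-r}d(\xi,\zeta).\tag{2.12}$$

We keep this $\zeta$ for the remaining parts.

(iii) By (2.6) and (2.12), $q\langle\zeta-\xi,J\xi\rangle\le(\Delta^{1-r}-1)d(\xi,\zeta)\le0$.

(iv) If $\Delta=+\infty$, this is (2.12). Otherwise put $\eta=(\ell\xi+\zeta)/(1+\ell)$. Then $\ell(\xi-\eta)+(\zeta-\eta)=0$, so (2.6) gives

$$(1+\ell)\|\eta\|^q\le\ell\|\xi\|^q+\|\zeta\|^q-\ell\,d(\xi,\eta)-d(\eta,\zeta).$$

Since $\ell^{1-q}+1=\Delta$, inequality (2.8) gives $\ell\,d(\xi,\eta)+d(\eta,\zeta)\ge\Delta^{1-r}d(\xi,\zeta)$. With (2.12), this yields $\|\eta\|\le\|\xi\|$. $\square$

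The next lemma adapts Bruck's lemma on convex combinations [20].

**Lemma 2.8.** *Let $E$ be strictly convex and $S:C\to C$ nonexpansive. Let $R:C\to E$ be such that $I-R$ is accretive and $F(S)\cap\mathrm{VI}(I-R)\ne\emptyset$. For $0<\delta<1$, put $T=I-\delta S-(1-\delta)R$. Then $\mathrm{VI}(T)=F(S)\cap\mathrm{VI}(I-R)$.*

*Proof.* On $F(S)$ we have $T=(1-\delta)(I-R)$, so it suffices to show that $\mathrm{VI}(T)\subset F(S)$. Let $x\in\mathrm{VI}(T)$ and $y\in F(S)\cap\mathrm{VI}(I-R)$. Then $\langle Tx,J(x-y)\rangle\le0$, while

$$\langle x-Rx,J(x-y)\rangle\ge\langle y-Ry,J(x-y)\rangle\ge0.$$

Hence $\langle x-Sx,J(x-y)\rangle\le0$, that is, $\langle Sx-y,J(x-y)\rangle\ge\|x-y\|^q$. Since $\|Sx-y\|\le\|x-y\|$, strict convexity gives $Sx=x$. $\square$

We now prepare the counterexamples. Let $1<p<\infty$, let $X$ be $\mathbb R^2$ with the $\ell^p$ norm, and let $E=L^p([0,1];X)$, which is linearly isometric to $L^p[0,1]$. Vectors of $X$ are identified with constant functions, and linear operators on $X$ act on $E$ pointwise.

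Take unit vectors $e,v\in X$ such that $e$ has positive coordinates and $\langle v,je\rangle=0$. Put

$$\psi(t)=\|e+tv\|,\qquad f_t=\frac{j(e+tv)}{\psi(t)},\qquad\kappa=\psi''(0)=(p-1)\sum_{k=1}^2(e^{(k)})^{p-2}(v^{(k)})^2>0.$$

The function $\psi$ is convex and $C^1$ on $\mathbb R$, it is $C^\infty$ near $0$, and $\psi'(0)=0$. Also $\|f_t\|=1$ and

$$\langle v,f_t\rangle=\psi'(t),\qquad\langle e,f_t\rangle=\psi(t)-t\psi'(t).\tag{2.13}$$

The choice $e=2^{-1/p}(1,1)$, $v=2^{-1/p}(1,-1)$ gives $\kappa=p-1$. If $p<2$, letting $e\to(0,1)$ and $v\to(1,0)$ makes $\kappa$ arbitrarily large.

**Lemma 2.9.** *Let $\sigma>1$. There are $\eta_0>0$ and linear operators $P_s$ on $X$, defined for all small real $s\ne0$, such that*

$$\langle P_sz,jz\rangle\ge\|P_sz\|^2+\eta_0s^2\|z\|^2,\quad\forall z\in E,\tag{2.14}$$

*and, for $s,t,t'=O(\varepsilon)$ as $\varepsilon\to0$,*

$$\langle P_s(e+tv),f_{t'}\rangle=\kappa s(t'-t)+\sigma s^2+O(\varepsilon^3).\tag{2.15}$$

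*Proof.* Define $L_\pm e=\pm v$ and $L_\pm v=\mp\kappa e+Nv$, with $N$ to be chosen. Then

$$\langle L_\pm(e+tv),f_{t'}\rangle=\pm\big[\psi'(t')-\kappa t\langle e,f_{t'}\rangle\big]+Nt\psi'(t').\tag{2.16}$$

For $t'=t$, the bracket is $O(t^2)$ as $t\to0$ and $O(|t|)$ as $|t|\to\infty$. The function $t\psi'(t)$ is positive for $t\ne0$, and it is asymptotic to $\kappa t^2$ at $0$ and to $|t|$ at infinity. So we can fix $N$ such that

$$\langle L_\pm(e+tv),f_t\rangle\ge t\psi'(t),\quad\forall t\in\mathbb R.$$

Dividing by $t$ and letting $t\to+\infty$ gives $\langle L_\pm v,jv\rangle\ge1$.

Let $L$ be either of $L_\pm$. On the unit sphere of $X$, the function $\langle Lz,jz\rangle$ is thus positive except at $\pm e$, where it vanishes and $\|Lz\|=1$. Fix $\theta$ with $1<\theta<\sqrt\sigma$. By compactness and homogeneity, there is $M_1>0$ such that

$$\|Lz\|^p\le\theta^p\|z\|^p+M_1\|z\|^{p-2}\langle Lz,jz\rangle,\quad\forall z\in X\setminus\{0\}.$$

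For a unit vector $z\in E$ we have $(jz)(\omega)=\|z(\omega)\|^{p-2}j(z(\omega))$, read as $0$ where $z(\omega)=0$. Integration shows that $\rho:=\langle Lz,jz\rangle\ge0$ and $\|Lz\|^p\le\theta^p+M_1\rho$. Since $\rho\le\|L\|$, it follows that $\|Lz\|^2\le\theta^2+M_2\rho$, with $M_2$ independent of $z$.

Put $P_s=|s|L_{\operatorname{sgn}s}+\sigma s^2I$. Uniformly over unit vectors $z\in E$,

$$\langle P_sz,jz\rangle-\|P_sz\|^2\ge(|s|-M_2s^2)\rho+(\sigma-\theta^2)s^2-O(|s|^3).$$

This gives (2.14) with $\eta_0=(\sigma-\theta^2)/2$. Formula (2.15) follows from (2.13), (2.16) and Taylor's formula. $\square$

**Lemma 2.10.** *(i) (see [22]) Every nonempty compact convex subset of a two-dimensional normed space is a nonexpansive retract of that space.*

*(ii) (see [23]) Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping without fixed points.*

## 3. Main Results

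We first treat weights $\gamma_n$ that stay away from zero.

**Theorem 3.1.** *Under the standing assumptions, let $E$ be strictly convex, let $S:C\to C$ be nonexpansive, and suppose that $F=F(S)\cap F(G)\ne\emptyset$. Assume one of the following:*

*(a) $\Delta>1$, $\tau=1$ and $\ell=(\Delta-1)^{1-r}$;*

*(b) $\Delta>0$, $0<\tau\le(1+\Delta^{1-r})^{-1}$ and $\ell=0$.*

*For $u,x_1\in C$, define*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta_nSx_n+(1-\delta_n)G_\tau x_n\big],\tag{3.1}$$

*where $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy*

*(C1) $\alpha_n+\beta_n+\gamma_n=1$;*

*(C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(C3) $\limsup\beta_n<1$ and $\liminf\big(\beta_n-\ell\gamma_n(1-\delta_n)\big)>0$;*

*(C4) $0<\liminf\delta_n\le\limsup\delta_n<1$ and $\delta_{n+1}-\delta_n\to0$.*

*Then $\{x_n\}$ converges strongly to $\bar x=Q_Fu$, where $Q_F$ is the sunny nonexpansive retraction of $C$ onto $F$. The points $x_0^*=\bar x$ and $x_i^*=U_ix_{i-1}^*$ solve (1.4).*

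*Proof.* There are four steps. After the first, the argument follows the pattern of [3, 5].

*Step 1. Reduction to nonexpansive mappings.* By Lemma 2.7 and (2.4), $W=(\ell I+G_\tau)/(1+\ell)$ is a nonexpansive self-mapping of $C$ with $F(W)=F(G)$. Put $V_\theta=\theta S+(1-\theta)W$. By Lemma 2.8 and (2.3), $F(V_\theta)=F$ for $0<\theta<1$. In particular, $Q_F$ exists by Lemma 2.3. Set

$$b_n=\beta_n-\ell\gamma_n(1-\delta_n),\qquad g_n=\gamma_n\big(1+\ell(1-\delta_n)\big),\qquad\theta_n=\frac{\delta_n}{1+\ell(1-\delta_n)}.$$

Then $\alpha_n+b_n+g_n=1$, the sequence $\{\theta_n\}$ satisfies (C4), and

$$x_{n+1}=\alpha_nu+b_nx_n+g_nV_{\theta_n}x_n.\tag{3.2}$$

After discarding finitely many terms, we may assume by (C3) that all $b_n$ lie in a compact subinterval of $(0,1)$.

*Step 2. We show that $\|x_n-V_{\theta_n}x_n\|\to0$.* By (3.2),

$$\|x_{n+1}-\bar x\|\le\alpha_n\|u-\bar x\|+(1-\alpha_n)\|x_n-\bar x\|.$$

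Hence $\{x_n\}$, $\{Sx_n\}$ and $\{Wx_n\}$ are bounded. Write $x_{n+1}=b_nx_n+(1-b_n)w_n$. Then

$$w_n-V_{\theta_n}x_n=\frac{\alpha_n}{1-b_n}(u-V_{\theta_n}x_n)\to0,$$

and consequently

$$\|w_{n+1}-w_n\|\le\|x_{n+1}-x_n\|+|\theta_{n+1}-\theta_n|\,\|Sx_n-Wx_n\|+o(1).$$

Lemma 2.4 gives $\|w_n-x_n\|\to0$, which proves the claim.

*Step 3. We show that $\limsup\langle u-\bar x,J(x_n-\bar x)\rangle\le0$.* Pass to a subsequence along which the upper limit is attained and $\theta_n\to\theta\in(0,1)$. With $V=V_\theta$, we have $x_n-Vx_n\to0$ along this subsequence. Let $z_t=tu+(1-t)Vz_t$. Since $I-V$ is accretive, for each fixed $t\in(0,1)$ we have

$$t\langle u-z_t,J(x_n-z_t)\rangle=(1-t)\langle z_t-Vz_t,J(x_n-z_t)\rangle\le(1-t)\langle x_n-Vx_n,J(x_n-z_t)\rangle\to0.$$

Now let $t\downarrow0$. Then $z_t\to\bar x$ by Lemma 2.3, and the claim follows because $J$ is uniformly continuous on bounded sets.

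*Step 4. Strong convergence.* By (3.2) and (2.6),

$$\|x_{n+1}-\bar x\|^q\le(1-\alpha_n)\|x_n-\bar x\|^q+q\alpha_n\langle u-\bar x,J(x_{n+1}-\bar x)\rangle.$$

Lemma 2.5 completes the proof. $\square$

The next theorem reaches the endpoints $\Delta=1$ and $\Delta=0$, with weights that need not depend on the data. Its proof combines Lemma 2.7 with the technique of iterative regularization [21].

**Theorem 3.2.** *Under the standing assumptions, let $E$ be strictly convex, let $S:C\to C$ be nonexpansive, and suppose that $F=F(S)\cap F(G)\ne\emptyset$. Assume that either $\Delta\ge1$ and $R=G$, or $\Delta\ge0$ and $R=H$. For $u,x_1\in C$ and $0<\delta<1$, define*

$$x_{n+1}=Q_C\big(\alpha_nu+\beta_nx_n+\gamma_n[\delta Sx_n+(1-\delta)Rx_n]\big),\tag{3.3}$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy (C1), (C2) and*

*(C5) $\varepsilon_n:=\alpha_n/\gamma_n\to0$, $\ \gamma_n^q=o(\alpha_n)$ and $\ \varepsilon_{n+1}/\varepsilon_n-1=o(\alpha_n)$.*

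*Then $\{x_n\}$ converges strongly to $Q_Fu$.*

For $R=G$, the outer retraction in (3.3) has no effect, so (3.3) is (3.1) with $\tau=1$ and $\delta_n=\delta$. For $R=H$, the last retraction in $G$ has been moved outside the convex combination. The choice $\gamma_n=1/(2\sqrt n)$, $\alpha_n=\gamma_n/\log(n+2)$ is admissible for every $q$.

*Proof.* *Step 1. The regularized problems.* The mapping $T=I-\delta S-(1-\delta)R$ is Lipschitz, say with constant $\Lambda$. By Lemmas 2.7 and 2.8 and (2.4), it is accretive and $\mathrm{VI}(T)=F$.

For $0<\varepsilon\le1$ and $w\in C$, put $T_{\varepsilon,w}x=Tx+\varepsilon(x-w)$. By (2.1), the mapping $\Gamma=Q_C(I-\gamma T_{\varepsilon,w})$ satisfies

$$\|\Gamma x-\Gamma y\|^q\le\big(1-q\gamma\varepsilon+c\gamma^q(\Lambda+1)^q\big)\|x-y\|^q.\tag{3.4}$$

For small $\gamma>0$ it is a contraction. By (2.3), $\mathrm{VI}(T_{\varepsilon,w})$ therefore consists of one point $z(\varepsilon,w)$. For $z=z(\varepsilon,w)$ and $z'=z(\varepsilon',w')$, the two variational inequalities and the accretivity of $T$ give

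$$\langle\varepsilon(z-w)-\varepsilon'(z'-w'),\,J(z-z')\rangle\le0.\tag{3.5}$$

*Step 2. Their solutions converge.* By (3.5), $V=z(1,\cdot)$ is nonexpansive, and by its definition $F(V)=\mathrm{VI}(T)=F$. For large $n$, put

$$z_n=z(\varepsilon_n,u),\qquad w_n=\varepsilon_nu+(1-\varepsilon_n)z_n.$$

Since $z_n-w_n=\varepsilon_n(z_n-u)$, we have $z_n=Vw_n$. Lemma 2.3 gives $w_n\to Q_Fu$, and so $z_n\to Q_Fu$. By (3.5) and (C5),

$$\|z_n-z_{n+1}\|\le|1-\varepsilon_{n+1}/\varepsilon_n|\,\|z_{n+1}-u\|=o(\alpha_n).$$

*Step 3. The iterates follow these solutions.* The mapping $Q_C(I-\gamma_nT_{\varepsilon_n,u})$ sends $x_n$ to $x_{n+1}$ and fixes $z_n$. For large $n$, the factor in (3.4) is at most $1-\alpha_n\le(1-\alpha_n/q)^q$. Hence

$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n/q)\|x_n-z_n\|+o(\alpha_n),$$

and Lemma 2.5 gives $x_n-z_n\to0$. $\square$

We turn to optimality. By a *deterministic method* we mean a procedure that knows all the data except $A_m$. At step $n$ it chooses $w_n\in C$, receives $A_mw_n$, and outputs $x_n\in E$. Its choices may be arbitrary functions of the answers received so far. A scheme with finitely many evaluations per iterate takes this form if outputs are repeated.

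**Theorem 3.3.** *Let $E=L^p[0,1]$ with $1<p<\infty$, let $m\ge2$, and let $\lambda_i,\nu_i>0$. If $p\ge2$, define $\Delta$ by (2.5) with $q=2$ and $c=p-1$. If $p<2$, put $\Delta=-\infty$. In both statements below, $C$ is a bounded closed convex sunny nonexpansive retract of $E$, and each $A_i$ is $\nu_i$-inverse-strongly accretive of order 2.*

*(a) If $0<\delta<1$ and $\Delta<\delta$, there are $C,A_1,\dots,A_m$, a nonexpansive $S:C\to C$ with $F(S)\cap F(G)\ne\emptyset$, and $u\in C\setminus F(G)$ such that*
$$\delta Su+(1-\delta)Gu=u.$$
*Thus (3.1) with $\tau=1$, $\delta_n=\delta$ and $x_1=u$ stays at $u$ for all weights satisfying (C1).*

*(b) If $\Delta<0$, there are $C,A_1,\dots,A_{m-1}$ with the following property. For every deterministic method there is an $A_m$ such that $F(G)\ne\emptyset$, but the outputs do not converge weakly to a point of $F(G)$.*

*Proof.* We use the model $E=L^p([0,1];X)$ and the notation of Lemma 2.9. If $p\ge2$, take $\kappa=p-1$. If $p<2$, take $\kappa>2\nu_i/\lambda_i$ for all $i$. In both cases, $\Delta$ is given by (2.5) with $q=2$ and $a_i=\kappa\lambda_i/(2\nu_i)$.

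*Step 1. A scalar inequality.* We find real numbers $t_1,\dots,t_m$, with partial sums $h_0=0$ and $h_i=t_1+\dots+t_i$, such that

$$\text{in (a): }\sum_i(a_i-1)t_i^2>\frac{h_m^2}{\delta};\qquad\text{in (b): }\sum_i(a_i-1)t_i^2>0\ \text{ and }\ h_m=0.\tag{3.6}$$

If $\Delta=-\infty$, there are $k\ne i$ with $a_k>1$ and $a_i\ge1$. Take $t_k=1$, $t_i=-1$ and all other entries zero.

If $\Delta$ is finite, let $k$ be as in (2.5). Put $t_i=-1/(1-a_i)$ for $i\ne k$. Choose $t_k$ so that $h_m=\delta$ in (a) and $h_m=0$ in (b). The required inequality becomes $(a_k-1)t_k^2>t_k$, which is equivalent to $\Delta<h_m$ and therefore holds.

After a small perturbation preserving (3.6), we may assume that $h_1,\dots,h_m$ are distinct, and in (a) also nonzero. Then all $t_i\ne0$. Fix $\sigma>1$ such that (3.6) remains true with $a_i/\sigma$ in place of $a_i$.

*Step 2. A chain of vectors.* For small $\varepsilon>0$ and $\vartheta\in[0,1]$, put

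$$s_i=-\frac{\kappa\varepsilon t_i}{2\sigma},\qquad T_i=\vartheta\frac{\lambda_i}{\nu_i}P_{s_i}.$$

Let $e_0=e$ and $\rho_0=1$. Define $e_i=\rho_i(e+\varepsilon h_iv)$ recursively by

$$\langle(I-T_i)e_{i-1}-e_i,\,f_{\varepsilon h_i}\rangle=0.\tag{3.7}$$

By (2.13) and (2.15), uniformly in $\vartheta$,

$$\frac{\rho_i}{\rho_{i-1}}=1+\frac{\kappa\varepsilon^2}{2}\Big(\frac{\vartheta a_i}{\sigma}t_i^2-2t_ih_i\Big)+O(\varepsilon^3).$$

In particular, all $\rho_i$ are positive. Since $2t_ih_i=t_i^2+h_i^2-h_{i-1}^2$, we get

$$\rho_m=1+\frac{\kappa\varepsilon^2}{2}\Big[\sum_i\Big(\frac{\vartheta a_i}{\sigma}-1\Big)t_i^2-h_m^2\Big]+O(\varepsilon^3).\tag{3.8}$$

In case (a), take $\vartheta=1$, and put $t=(1-\delta)/\delta$ and $e'=e-t(e_m-e)$. Then $\delta e'+(1-\delta)e_m=e$, and

$$\begin{aligned}\|e'\|&=1-t(\rho_m-1)+\tfrac12\kappa t^2\varepsilon^2h_m^2+O(\varepsilon^3)\\&=1-\frac{t\kappa\varepsilon^2}{2}\Big[\sum_i\Big(\frac{a_i}{\sigma}-1\Big)t_i^2-\frac{h_m^2}{\delta}\Big]+O(\varepsilon^3).\end{aligned}$$

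Fix $\varepsilon$ so small that $\|e'\|<1$.

In case (b), use (3.8) to fix $\varepsilon$ so small that $\rho_m<1$ for $\vartheta=0$ and $\rho_m>1$ for $\vartheta=1$. By continuity, choose $\vartheta\in(0,1)$ with $\rho_m=1$. Then $e_m=e$.

*Step 3. The set and the operators.* The vectors $e_1,\dots,e_m$ are pairwise nonparallel. Let $\Pi=\sum_{i=1}^m[-1,1]e_i\subset X$. By Lemmas 2.10(i) and 2.3, there is a sunny nonexpansive retraction $Q_\Pi:X\to\Pi$. Applied pointwise, it gives a sunny nonexpansive retraction $Q_C$ of $E$ onto

$$C=\{z\in E:z(\omega)\in\Pi\text{ a.e.}\}.$$

Choose $n_i\in X\setminus\{0\}$ with $\langle n_i,je_i\rangle=0$, and take coordinates in the basis $e_i,n_i$. Since $j$ is strictly monotone, $\langle n_i,jz\rangle$ has the sign of the $n_i$-coordinate of $z\in X$. The points of $\Pi$ with maximal $n_i$-coordinate form an edge $I_i=o_i+[-1,1]e_i$. By Lemma 2.2,

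$$Q_\Pi(x+\theta n_i)=x,\quad\forall x\in I_i,\ \theta\ge0.\tag{3.9}$$

Moreover, for each bounded set $Y\subset X$ and all sufficiently large $M$,

$$Q_\Pi(Y+Mn_m)\subset I_m.\tag{3.10}$$

Indeed, suppose that $y\in Y$ and $x=Q_\Pi(y+Mn_m)\notin I_m$. Then one can move from $x$ within $\Pi$ in some direction $w\in\{\pm e_1,\dots,\pm e_{m-1}\}$ with positive $n_m$-coordinate. Lemma 2.2 gives $M\langle n_m,jw\rangle\le\|y-x\|\,\|w\|$, which bounds $M$.

By (3.7), $(I-T_i)e_{i-1}=e_i+b_in_i$ for some real $b_i$. Put $o=o_0=o_m$, take $M\ge\max_i|b_i|$, and define $A_i$ by

$$\lambda_iA_iz=T_i(z-o_{i-1})+o_{i-1}-o_i-Mn_i.$$

The linear part of $\nu_iA_i$ is $\vartheta P_{s_i}$, with $0<\vartheta\le1$. By (2.14),

$$\langle\vartheta P_{s_i}z,jz\rangle\ge\|\vartheta P_{s_i}z\|^2+\vartheta\eta_0s_i^2\|z\|^2,\tag{3.11}$$

so $A_i$ is $\nu_i$-inverse-strongly accretive.

Let $D=\{s\in L^p[0,1]:|s|\le1\text{ a.e.}\}$. If $s\in D$ and $z=o_{i-1}+se_{i-1}\in C$, then by the definition of $A_i$ and (3.9),

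$$z-\lambda_iA_iz=o_i+se_i+(M+b_is)n_i,\qquad U_iz=o_i+se_i.\tag{3.12}$$

In particular, $Go=o$.

*Step 4. Proof of (a).* The $n_m$-coordinates of $e$ and $e'$ are nonzero and have the same sign. Near $o$, the polygon $\Pi$ coincides with a half-plane. So there is a small real $s\ne0$ such that both $u=o+se$ and $o+se'$ lie in $\Pi$. By (3.12), $Gu=o+se_m\ne u$.

Let $\phi$ be the nearest point projection of $\mathbb R$ onto the interval with endpoints $0$ and $s$. Put

$$Sz=o+\phi(\langle z-o,je\rangle)\,e'.$$

Then $S$ maps $C$ into $C$, and it is nonexpansive because $\|e'\|<1$. Also $So=o$ and $Su=o+se'$. Hence $\delta Su+(1-\delta)Gu=o+se=u$.

*Step 5. In case (b), the solution set can be prescribed.* By Lemma 2.10(ii), there is a Lipschitz mapping $\Psi:D\to D$ without fixed points. Define a Lipschitz mapping $\pi:C\to D$ by truncating the $e_{m-1}$-coordinate of $z(\omega)-o_{m-1}$ to $[-1,1]$. Then $\pi(o_{m-1}+se_{m-1})=s$ for $s\in D$.

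For $0<\eta\le1$ and a 1-Lipschitz function $g:D\to[0,1]$, put

$$\Phi_g(s)=s+\eta g(s)(\Psi s-s)\in D,\qquad A^gz=A_mz-\lambda_m^{-1}\big(\Phi_g(\pi z)-\pi z\big)e.$$

The Lipschitz constant of $A^g-A_m$ is $O(\eta)$, uniformly in $g$ and $M$. Because of the positive last term in (3.11), we can fix $\eta$ so that every $A^g$ is $\nu_m$-inverse-strongly accretive.

Use $A^g$ as the last operator. The function $z-\lambda_mA^gz-Mn_m$ takes values in a bounded subset of $X$ that does not depend on $z\in C$, $g$ or $M$. Fix $M$ so large that (3.10) applies to this subset. Since $e_m=e$, we get $G(C)\subset o+De$. By (3.9) and (3.12), $G(o+se)=o+\Phi_g(s)e$ for $s\in D$. Therefore

$$F(G)=\{o+se:s\in D,\ g(s)=0\}.\tag{3.13}$$

Note that $A^gw$ depends on $g$ only through $g(\pi w)$.

*Step 6. Proof of (b).* We build $g$ while the method runs, in the manner of a resisting oracle [24]. Let $D(s,\rho)$ denote the closed ball in $D$ with center $s$ and radius $\rho$. Call the disjoint sets $D_\pm=D(\pm1,1/2)$ the two *sides*. For $s\in D_\pm$ we have $\pm\int_0^1s\ge1/2$.

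We maintain a 1-Lipschitz function $g$ and one *active ball* in each side. If the active ball has radius $\rho$, then $g\ge\rho/15$ on that side, with equality on the active ball. Initially $g\equiv1/30$, and the sides themselves are active.

To *refine* a side with active ball $D(s',\rho)$ after step $n$, let $\chi_k$ be the Rademacher functions and put $s'_k=s'+\frac\rho4(\chi_k-s')\in D$. Then $\|s'_k-s'\|\le\rho/2$, and $\|s'_k-s'_l\|>\rho/4$ for $k\ne l$. So the balls $D(s'_k,\rho/8)$ are disjoint, and one of them contains none of $\pi w_1,\dots,\pi w_n$. For that $k$, replace $g(s)$ by

$$g(s)-\min\big\{\rho/16,\ \max(0,\ \rho/8-\|s-s'_k\|)\big\},$$

and make $D(s'_k,\rho/16)$ the active ball.

The new function is 1-Lipschitz on the interior of the old active ball and also outside $D(s'_k,\rho/8)$. These relatively open sets cover the convex set $D$, so it is 1-Lipschitz on $D$. The other requirements persist because $\rho/15-\rho/16=(\rho/16)/15$.

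At step $n$, answer the query using the current $g$. Then refine $D_-$ if $\langle x_n-o,je\rangle>0$, and refine $D_+$ otherwise. The functions decrease to a 1-Lipschitz limit $g:D\to[0,1]$ that is consistent with every answer. Hence the method applied to $A^g$ produces exactly these $x_n$.

The limit $g$ is positive outside the two sides, and it is positive on any side that is refined only finitely often. At least one side is refined infinitely often, and its nested active balls shrink to a zero of $g$. Thus $F(G)\ne\emptyset$ by (3.13).

Suppose that $x_n$ converges weakly to $o+se$ with $g(s)=0$. Then $s$ lies in one of the sides, and $\langle x_n-o,je\rangle\to\int_0^1s$. By our rule, that side is refined only finitely often, so $g(s)>0$. This contradiction completes the proof. $\square$

For $m=2$, the condition $\Delta\ge0$ is equivalent to $a_1+a_2\le2$. If also $q=2$, then $\Delta\ge1$ is equivalent to $a_1,a_2<2$ and $(2-a_1)(2-a_2)\ge1$. Theorems 3.2 and 3.3 therefore give the following.

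**Corollary 3.4.** *Let $E=L^p[0,1]$ with $2\le p<\infty$, fix $\lambda,\mu,\alpha,\beta>0$, and put*

$$a=\frac{(p-1)\lambda}{2\alpha},\qquad b=\frac{(p-1)\mu}{2\beta}.$$

*Consider all data $C,A,B,S$ as in (1.3) for which $F=F(S)\cap F(G)\ne\emptyset$.*

*(i) Iteration (1.3) admits, for each constant $\delta_n\equiv\delta\in(0,1)$, weights satisfying (C1) that make it converge strongly to a point of $F$ for all data and all $x_1=u\in C$ if and only if*
$$a,b<2\quad\text{and}\quad(2-a)(2-b)\ge1.$$

*(ii) There is a deterministic method that converges strongly to a point of $F$ for all data if and only if*
$$\frac\lambda\alpha+\frac\mu\beta\le\frac4{p-1}.$$

**Remark 3.5.** Theorem 3.1 contains the main theorem of [5]. Take $m=q=2$, $A_1=B$, $A_2=A$ and $a,b<1$, so that $\Delta=+\infty$ and $\ell=0$. The sample weights in [5] satisfy $\beta_n,\gamma_n\to1/2$, and they remain admissible whenever $\Delta\ge2$, for instance when $a=1.2$ and $b=0.5$.

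**Remark 3.6.** The spaces $L^p$ with $p\ge2$ realize every smoothness constant $c\ge1$. Hence, for $q=2$, the two thresholds are the best that can be stated in terms of $c$, in the sense of Theorem 3.3. We do not claim that they are exact in every individual space or for order $q<2$, nor that (C3) is optimal. The behavior of (1.3) for a fixed $\delta$ with $\delta\le\Delta<1$ is also left open.
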